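\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\intr}{\operatorname{int}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Coproducts, limits and affine maps generate every cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Paat showed that affine maps, coproducts and limits preserve the covering property, which gives a cut-generating function a unique minimal lifting. We prove that these three operations suffice to generate all cuts. Applied to the interval and the half-line, they yield an explicit family of polyhedra whose liftings can be evaluated in polynomial time, even when the dimension is part of the input. Once combinations of tableau rows are admitted as additional rows, this family produces every cut of every feasible rational mixed-integer linear program. It also produces every maximal $S$-free set of a polyhedrally-truncated lattice $S$ and, in the limit, every minimal cut-generating pair. For a translated lattice, its simplices give exactly the piecewise linear minimal pairs.
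\end{abstract}

\section{Introduction}

\paragraph{Cuts from pairs of functions.} Throughout, $S$ is the intersection of a translated lattice $b+\Z^n$, $b\notin\Z^n$, with a rational polyhedron, and $0\in\conv(S)$. For matrices $R$ and $P$ with columns $r_i\in\R^n$ and $p_1,\dots,p_\ell\in\R^n$, let
\[
X_S(R,P):=\{(s,y): s\ge0,\ y\in\Z^\ell_+,\ Rs+Py\in S\}.
\]
A feasible simplex tableau with integer basic variables has this form with $S=b+\Z^n_+$, and its corner relaxation has $S=b+\Z^n$. The origin is the current basic solution. A \emph{cut} is a valid inequality $\gamma\cdot s+\eta\cdot y\ge1$. Functions $\psi,\pi:\R^n\to\R$ form a \emph{cut-generating pair} for $S$ if $\sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j\ge1$ is a cut for all $R$ and $P$. The pair \emph{dominates} a given cut if $\psi(r_i)\le\gamma_i$ and $\pi(p_j)\le\eta_j$ for all $i,j$. It is \emph{minimal} if no other cut-generating pair is pointwise smaller.

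\paragraph{The covering property.} A convex set is \emph{$S$-free} if its interior misses $S$. Let $B$ be a maximal $S$-free polyhedron with facet inequalities $a_i\cdot r\le1$, and let $W_S$ be the group of translations that preserve $S$. Then
\[
\psi_B(r):=\max_i a_i\cdot r,\qquad \psi_B^*(r):=\inf_{w\in W_S}\psi_B(r+w)
\]
form a cut-generating pair. The set $B$ has the \emph{covering property} if the translates of its lifting region by $W_S$ cover $\R^n$ (see Section~\ref{s:prelim}). In that case $\psi_B^*$ is the unique minimal lifting of $\psi_B$. Dey and Wolsey~\cite{DW} proposed this as a route to minimal pairs with usable formulas. Basu and Paat~\cite{BP}, extending work of Averkov and Basu~\cite{AB}, proved that affine maps, coproducts and limits preserve the property, so that a few basic examples generate many more.

This leaves open how much of integer programming the resulting formulas can reach. The method looks narrow. Many maximal $S$-free sets lack the covering property, even among triangles. Moreover, the first function of a minimal pair need not come from a maximal $S$-free set at all~\cite[Remark~1.1]{BP}. We show that both obstacles disappear when rows may be combined.

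\paragraph{Combining rows.} Let $U:\R^n\to\R^m$ be linear with $U(S)\subseteq S'$, and let $(\psi',\pi')$ be a cut-generating pair for $S'$. Since $X_S(R,P)\subseteq X_{S'}(UR,UP)$, the pair $(\psi'\circ U,\pi'\circ U)$ is cut-generating for $S$. For translated lattices, $U$ is an integer matrix, so the new rows are integer combinations of the old ones. We allow $m>n$.

\paragraph{Statement of results.} Fix $h\ge0$ and $N\ge1$, and put $m=h+N$. Choose numbers $\mu_{kj}\ge0$ for $h<k\le m+1$ and $1\le j<k$, such that for each $j\le m$ some $\mu_{kj}$ is positive. We call
\begin{equation}\label{eq:T}
T:=\Big\{x\in\R^m:\ x_k+1\ge\sum_{j<k}\mu_{kj}x_j\ \ (h<k\le m),\quad 0\ge\sum_{j\le m}\mu_{m+1,j}x_j\Big\}
\end{equation}
a \emph{triangular polyhedron} of \emph{length} $N$. We pair it with the set $Z:=\Z^h_+\times\Z^N$. For $h=0$ it is a simplex. A \emph{triangular pair} for $S$ is a pair
\[
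(\psi_{T-f}\circ U,\ \psi^*_{T-f}\circ U),\qquad\text{where } f\in\intr(T)\text{ and } f+U(S)\subseteq Z.
\]

\begin{enumerate}
\item Triangular polyhedra are built from intervals and half-lines by the three operations, and they have the covering property. Their liftings are given by $N$ nested roundings and can be evaluated in polynomial time, with no restriction on the dimension. See Theorem~\ref{thm:T}.

\item Every cut of every nonempty rational set $X_S(R,P)$ is dominated by a single triangular pair. Every minimal pair for $S$ is a limit of triangular pairs. See Theorem~\ref{thm:main}(i) and (iii). Remark~\ref{rem:cont} extends the first statement to tableaus with continuous basic variables.

\item Every maximal $S$-free polyhedron with the origin in its interior is the preimage of a triangular polyhedron under a map $r\mapsto f+Ur$ as above. The length is at most $n^{n+o(n)}$, independently of the data, and the polyhedron may be irrational. See Theorem~\ref{thm:main}(ii).

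\item For $S=b+\Z^n$, the piecewise linear minimal pairs are exactly the triangular pairs that come from simplices. Thus all these pairs, for any number of rows, share one explicit formula. See Theorem~\ref{thm:main}(iv).
\end{enumerate}

Hence nothing is lost by using only unique liftings, and the only basic examples needed are one-dimensional. The price is the number of rows, which must sometimes be exponential in $n$ (Section~\ref{s:appl}). The polynomial running time refers to a given triangular pair. We do not claim that a suitable pair can be found efficiently, and we do not classify the sets with the covering property in a given dimension. Section~\ref{s:appl} does determine their possible numbers of facets, which answers Question~6.1 of~\cite{BP}.

\paragraph{Earlier work.} Basu and Sankaranarayanan~\cite{BS} studied iterated coproducts of intervals. They obtained an approximation of the lattice-free closure up to a multiplicative factor, and a lifting algorithm that in general takes time exponential in the dimension. Without combining rows, coproducts miss even some cubes with the covering property~\cite{AB}. Basu, Conforti, Di Summa and Paat~\cite{BCDP} proved that the set of all minimal pairs suffices for rational corner polyhedra. Dash, Dobbs, G\"unl\"uk, Nowicki and \'Swirszcz~\cite{DDGNS} derived every facet of a mixed-integer hull from a bounded number of simultaneous split disjunctions. Passing to a higher dimension is an idea used in~\cite{CCZ,BDP} to lift one variable, and by Dey and Richard~\cite{DR} to construct particular facets.

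Our proof rests on cutting-plane proofs in the sense of Chv\'atal~\cite{Ch}. Lemma~\ref{lem:refute} adapts the flatness argument of Cook, Coullard and Tur\'an~\cite{CCT} to strict inequalities, and our nested roundings are Chv\'atal functions in the sense of Blair and Jeroslow~\cite{BJ}. With continuous variables, even repeated split cuts need not reach a given cut~\cite{CKS}, so we refute the negation of the cut instead. The new point is that such a refutation is a map into a triangular polyhedron, and that this polyhedron always has the covering property.

\section{Preliminaries}\label{s:prelim}

An affine function is \emph{integral} on a translated lattice if it takes integer values there. After scaling and rounding its constraints, we may write
\begin{equation}\label{eq:S}
S=\{r\in b+\Z^n: g_1(r)\ge0,\dots,g_q(r)\ge0\}
\end{equation}
with each $g_j$ integral on $b+\Z^n$. Since $0\in\conv(S)$, we have $g_j(0)\ge0$. For $S=b+(\Z^q_+\times\Z^{n-q})$ we take $g_j(r)=r_j-b_j$.

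For a finite family $\Sigma$ of affine functions, $\cone(\Sigma)$ is the set of its nonnegative combinations, and $\pos(\Sigma)$ is the set of those whose multipliers are not all zero. A function is \emph{polyhedral} if it is the maximum of finitely many linear functions. It is \emph{piecewise linear} if every polytope is a finite union of polytopes on which it is affine.

\paragraph{The lifting region.} An $S$-free polyhedron with a point of $S$ in the relative interior of each facet is maximal. For a maximal $S$-free polyhedron $B$ with $0\in\intr(B)$, the \emph{lifting region} is the union of the spindles
\[
\{r:\psi_B(r)+\psi_B(s-r)=1\},\qquad s\in B\cap S;
\]
see~\cite{BCCCZ} and~\cite[Section~2]{BP}. If its translates by $W_S$ cover $\R^n$, then $\psi_B^*$ is the unique minimal lifting of $\psi_B$~\cite[Proposition~A.4]{BP}.

\paragraph{The three operations.} We recall Theorems 3.1, 4.1 and 5.7 of~\cite{BP}.
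\begin{enumerate}
\item[(A)] The covering property is unchanged when one invertible affine map is applied to both $S$ and $B$, provided the origin remains interior. So it does not depend on which interior point serves as the origin, and we use the term for translates as well.
\item[(C)] Let $B_1=\{u:\alpha_i(u)\ge0\ \forall i\}$ and $B_2=\{x:\beta_k(x)\ge0\ \forall k\}$ be facet descriptions of a maximal $S_1$-free set and a maximal $S_2$-free set, both with the covering property. Let $c_1\in\intr(B_1)$, $c_2\in\intr(B_2)$ and $\rho>0$. Then the \emph{coproduct}
\begin{equation}\label{eq:cop}
\Big\{(u,x):\ \beta_k(x)+\rho\,\beta_k(c_2)\,\frac{\alpha_i(u)}{\alpha_i(c_1)}\ge0\quad\forall i,k\Big\}
\end{equation}
is maximal $S_1\times S_2$-free and has the covering property. In the notation of~\cite{BP}, it is $(c_1,c_2)+\big(\frac{B_1-c_1}{\theta}\mathbin{\Diamond}\frac{B_2-c_2}{1-\theta}\big)$ with $\theta=\rho/(1+\rho)$.
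\item[(L)] Suppose that inequality descriptions of maximal $S$-free sets with the covering property converge entrywise to a description of a maximal $S$-free set $B$. If $B\cap\conv(S)$ is bounded, then $B$ has the covering property.
\end{enumerate}

\paragraph{Flatness.} The flatness theorem provides a constant $w_d$ with the following property. For every convex body $K\subseteq\R^d$ without integer points, there is a primitive $c\in\Z^d$ such that the interval $\{c\cdot x:x\in K\}$ has length at most $w_d$. One may take $w_d\le d^{1+o(1)}$~\cite{RR}. The same holds for nonempty open convex sets: exhaust the set by convex bodies containing a fixed ball, and note that only finitely many $c$ can occur. Define
\[
L(0):=0,\qquad L(d):=1+\lceil w_d\rceil\,(L(d-1)+1).
\]
Then $L(d)+1\le\prod_{j\le d}(w_j+3)\le d^{d+o(d)}$.

\section{Triangular polyhedra have the covering property}

Let $T$ be as in~\eqref{eq:T}. With the convention $x_{m+1}:=-1$, its slacks are
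\[
\delta_k(x):=1+x_k-\sum_{j<k}\mu_{kj}x_j,\qquad h<k\le m+1.
\]
Let $\lambda_k$ be the linear part of $\delta_k$, and let $\delta$ and $\lambda$ be the corresponding maps to $\R^{N+1}$. The translations that preserve $Z$ form the group $W=\{0\}\times\Z^N$. For $f\in\intr(T)\cap\conv(Z)$,
\begin{equation}\label{eq:psiT}
\psi_{T-f}(r)=\max_k\frac{-\lambda_k(r)}{\delta_k(f)}.
\end{equation}
For $v=(v_{h+1},\dots,v_{m+1})$, define successively
\begin{equation}\label{eq:Phi}
u_k:=v_k+\sum_{h<j<k}\mu_{kj}\lfloor u_j\rfloor,\qquad\text{and put}\qquad\Phi(v):=u_{m+1}.
\end{equation}

\begin{theorem}\label{thm:T}
Let $T$ be a triangular polyhedron and let $f\in\intr(T)\cap\conv(Z)$.
\begin{enumerate}
\item[(i)] $\psi^*_{T-f}(r)\le t$ if and only if $\Phi(\lambda(r)+t\delta(f))\ge0$.
\item[(ii)] $\psi^*_{T-f}(r)+\psi^*_{T-f}(-f-r)=1$ for all $r$, and $T$ is a maximal $Z$-free set with the covering property.
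\item[(iii)] For rational $\mu$, $f$ and $r$, the value $\psi^*_{T-f}(r)$ can be computed in time polynomial in their encoding length.
\item[(iv)] $T$ is obtained by (A), (C) and (L) from $N$ copies of the $\Z$-free interval $[-1,0]$ and $h$ copies of the $\Z_+$-free half-line $(-\infty,0]$.
\end{enumerate}
\end{theorem}

We first record the shape of $T$.

\begin{lemma}\label{lem:shape}
Each inequality $\delta_k\ge0$ defines a facet of $T$ with a point of $W$ in its relative interior. The interior of $T$ misses $\R^h_+\times\Z^N$, and $T\cap\conv(Z)$ is bounded.
\end{lemma}

\begin{proof}
At $x=0$, only $\delta_{m+1}$ vanishes and the other slacks equal $1$. For $h<k\le m$, put
\[
x_j=0\ \ (j<k),\qquad x_k=-1,\qquad x_i=\Big\lfloor\sum_{j<i}\mu_{ij}x_j\Big\rfloor\ \ (k<i\le m).
\]
Then $x\le0$, $\delta_k(x)=0$, and $\delta_i(x)>0$ for all other $i\le m$. Let $j\le m$ be the last index with $x_j<0$, and choose $i$ with $\mu_{ij}>0$. If $i\le m$, then $x_i<0$, contrary to the choice of $j$. So $i=m+1$ and $\delta_{m+1}(x)>0$. No $\delta_k$ is constant, so the first claim follows.

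If $x\in\R^h_+\times\Z^N$ has all slacks positive, then induction on $k$ gives $x_k>-1$ and hence $x_k\ge0$. For $k=m+1$ this is absurd.

Finally, a recession direction $r$ of $T\cap\conv(Z)$ satisfies $r\ge0$, again by induction. If $j$ is the last index with $r_j>0$ and $\mu_{ij}>0$, then $\lambda_i(r)<0$, which is impossible. So $r=0$.
\end{proof}

Thus $T$ is maximal $Z$-free. Its intersection with $\{0\}\times\R^N$ is a simplex whose barycentric coordinates are positive multiples of the $\delta_k$. This has two consequences. First, $\psi_{T-f}$ is positive on the nonzero vectors of $\{0\}\times\R^N$. Hence $\psi^*_{T-f}$ is locally a minimum over finitely many $w\in W$. It is piecewise linear and subadditive, and it equals $\psi_{T-f}$ near the origin. Second,
\begin{equation}\label{eq:positive}
\text{every positive vector in $\R^{N+1}$ equals $\rho\,\delta(c)$ for some $\rho>0$ and $c\in\intr(T)$.}
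\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
Write $\psi=\psi_{T-f}$ and $v=\lambda(r)+t\delta(f)$.

(i) By~\eqref{eq:psiT}, $\psi^*(r)\le t$ if and only if $\lambda(y)\le v$ for some $y\in W$. This system reads
\[
y_k\le v_k+\sum_{h<j<k}\mu_{kj}y_j\quad(h<k\le m),\qquad 0\le v_{m+1}+\sum_{h<j\le m}\mu_{m+1,j}y_j.
\]
As $\mu\ge0$, the first $N$ inequalities have the componentwise largest integer solution $y_k=\lfloor u_k\rfloor$. The system is solvable exactly when this solution satisfies the last inequality, that is, when $\Phi(v)\ge0$.

(ii) Let $v'=\lambda(-f-r)+(1-t)\delta(f)$, with associated numbers $u'_k$ as in~\eqref{eq:Phi}. Then
\[
v+v'=\delta(0)=(1,\dots,1,0).
\]
Each $u_k$ is strictly increasing in $t$. So for all but countably many $t$, none of $u_{h+1},\dots,u_{m+1}$ is an integer. For such $t$, induction on $k\le m$ gives $u_k+u'_k=1$ and therefore $\lfloor u_k\rfloor+\lfloor u'_k\rfloor=0$. It follows that $\Phi(v')=-\Phi(v)\ne0$. By (i), exactly one of
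\[
\psi^*(r)\le t,\qquad t\le1-\psi^*(-f-r)
\]
holds. Since this is true for a dense set of $t$, the two thresholds coincide.

Now choose $w,w'\in W$ attaining $\psi^*(r)$ and $\psi^*(-f-r)$. The point $s=w+w'-f$ lies in $Z-f$, so
\[
1\le\psi(s)\le\psi(r+w)+\psi(s-r-w)=1.
\]
Thus $s\in T-f$, and $r+w$ lies in the spindle of $s$. This proves the covering property.

(iii) Let $D$ be a common denominator of the numbers $\lambda_k(r)/\delta_k(f)$ and $\lambda_k(e_j)/\delta_k(f)$, where the $e_j$ are the unit vectors. Then $\psi^*(r)\in\frac1D\Z$. By (ii), it lies between $1-\psi(-f-r)$ and $\psi(r)$. Binary search with the test in (i) finds it in polynomially many steps. Each test takes $O(N^2)$ operations. The $u_k$ have polynomial size, because their denominators divide a common denominator of $v$ and $\mu$, and $|u_k|\le(1+\|v\|_\infty)(1+\max\mu_{ij})^N$.

(iv) We use induction on $m$. For $m=1$, $T=[-1,0]$. For $m\ge2$, write $x=(x_1,x')$. Deleting $x_1$, together with $\delta_1$ when $h=0$, leaves a triangular polyhedron $T'$. Its slacks satisfy $\delta_k(x)=\delta'_k(x')-\mu_{k1}x_1$. Let $0<\varepsilon<1$.

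If $h\ge1$, apply~\eqref{eq:cop} with $B_1=(-\infty,0]$, $c_1=-\frac12$ and $B_2=T'$. By~\eqref{eq:positive}, we can choose $\rho$ and $c_2$ so that the coproduct is given by
\[
\delta'_k(x')-(\mu_{k1}+\varepsilon)x_1\ge0\quad\forall k.
\]
If $h=0$, take $B_1=[-1,0]$ and $c_1=\varepsilon^2-1$, and arrange that $\rho\,\delta'_k(c_2)=\mu_{k1}+\varepsilon$. After scaling its inequalities, the coproduct is given by
\[
\delta'_k(x')-\frac{\mu_{k1}+\varepsilon}{1-\varepsilon^2}\,x_1\ge0,\qquad
1+x_1+\frac{\varepsilon^2}{\mu_{k1}+\varepsilon}\,\delta'_k(x')\ge0\qquad\forall k.
\]
In both cases the description converges to one of $T$ as $\varepsilon\to0$. Lemma~\ref{lem:shape} verifies the hypotheses of (L).
\end{proof}

\begin{cor}\label{cor:minimal}
A triangular pair $(\psi,\pi)$ for $S$ is minimal if $f+Us_0\in W$ for some $s_0\in S$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:T}(ii) gives $\pi(r)+\pi(s_0-r)=1$. Let $(\psi',\pi')\le(\psi,\pi)$ be cut-generating. Then $\pi'(r)\ge1-\pi'(s_0-r)\ge\pi(r)$. Likewise, for small $\varepsilon>0$,
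\[
\varepsilon\psi'(r)\ge1-\pi'(s_0-\varepsilon r)\ge\pi(\varepsilon r)=\varepsilon\psi(r).\qedhere
\]
\end{proof}

\section{Refutations of strict systems}

At an integer point, an integral function $y$ with $1+y>0$ satisfies $y\ge0$. The next lemma shows that boundedly many deductions of this kind refute any strict system that has no integer solution. The coefficients may be irrational, and the solution set may be unbounded.

\begin{lemma}\label{lem:refute}
Let $\Sigma$ be a finite family of affine functions on $\R^d$ that includes the constant $1$. Suppose that at no point of $\Z^d$ are all members of $\Sigma$ positive. Then there are integral affine functions $y_1,\dots,y_N$, with $0\le N\le L(d)$, such that with $y_{N+1}:=-1$,
\begin{equation}\label{eq:step}
1+y_k\in\pos(\Sigma)+\cone(y_1,\dots,y_{k-1}),\qquad k=1,\dots,N+1.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $d$. Let $O$ be the set on which all members of $\Sigma$ are positive. If $O$ is empty, Motzkin's transposition theorem gives a nonpositive constant in $\pos(\Sigma)$. Adding a multiple of $1$ gives $0\in\pos(\Sigma)$, so $N=0$ works. This covers $d=0$.

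Suppose that $O\ne\emptyset$. By Farkas' lemma, every affine function that is positive on $O$ belongs to $\pos(\Sigma)$. By flatness, after an affine unimodular change of coordinates, the last coordinate $\xi$ satisfies $-1<\xi<H$ on $O$ for some integer $0\le H\le\lceil w_d\rceil$. We build a list of integral functions satisfying~\eqref{eq:step}, starting with $y_1=\xi$.

Suppose that $\tau=\xi-i$ is on the list, where $0\le i<H$. We show how to append $\tau-1$ in at most $L(d-1)+1$ steps. Apply the induction hypothesis to the restriction of $\Sigma$ to the lattice hyperplane $\tau=0$. This gives $y'_1,\dots,y'_M$ and $y'_{M+1}=-1$, with $M\le L(d-1)$. Regard these as functions on $\R^d$ that do not depend on $\xi$.

For $k=1,\dots,M$ we append a function $y'_k+n_k\tau$, where $n_k$ is a positive integer chosen as follows. Take the multipliers that certify~\eqref{eq:step} for $y'_k$, and apply them to $\Sigma$ and to the functions $y'_j+n_j\tau$, $j<k$. The result agrees with $1+y'_k$ on the hyperplane, so it equals $1+y'_k+\kappa\tau$ for some real $\kappa$. Choose $n_k\ge\kappa$ and add $(n_k-\kappa)\tau$. This certifies~\eqref{eq:step} for $y'_k+n_k\tau$.

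For $k=M+1$, the same computation writes $n_{M+1}\tau$ as a member of $\pos(\Sigma)$ plus a nonnegative combination of the list. Dividing by $n_{M+1}$ does the same for $\tau=1+(\tau-1)$. So $\tau-1$ can be appended.

After $H$ rounds, the list contains $\xi-H$ and has at most $1+H(L(d-1)+1)\le L(d)$ members. Since $H-\xi\in\pos(\Sigma)$, the identity $0=(H-\xi)+(\xi-H)$ gives~\eqref{eq:step} for $y_{N+1}=-1$.
\end{proof}

\section{Every cut comes from a triangular polyhedron}

\begin{theorem}[Completeness Theorem]\label{thm:main}
Let $S$ be as in~\eqref{eq:S}, with $0\in\conv(S)$.
\begin{enumerate}
\item[(i)] Let $b$, $R$ and $P$ be rational, let $P$ have $\ell$ columns, and let $X_S(R,P)\ne\emptyset$. Then every cut for $X_S(R,P)$ is dominated by a triangular pair of length at most $L(n+\ell)$.
\item[(ii)] For every maximal $S$-free polyhedron $B$ with $0\in\intr(B)$, there is a triangular pair $(\psi,\pi)$ of length at most $L(n)$ with $\psi=\psi_B$. In particular, $B=\{r:f+Ur\in T\}$.
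\item[(iii)] Every minimal pair $(\psi,\pi)$ for $S$ is a limit of triangular pairs, uniformly on bounded sets. It is itself triangular if $\psi$ is polyhedral, $\pi$ is piecewise linear, and $\pi$ minus some linear function is periodic under a lattice of rank $n$.
\item[(iv)] If $S=b+\Z^n$, then the minimal pairs $(\psi,\pi)$ with $\pi$ piecewise linear are exactly the triangular pairs with $h=0$.
\end{enumerate}
If $S=b+(\Z^q_+\times\Z^{n-q})$, the triangular pairs in (i)--(iii) can be chosen minimal.
\end{theorem}

All four parts follow from the next proposition. Its polytopes $Q_j$ prescribe upper bounds on the lifting, either at single points or over whole linear pieces.

\begin{prop}\label{prop:dom}
Let $\psi_0:\R^n\to\R$ be polyhedral, and let $Q_1,\dots,Q_\ell\subseteq\R^n\times\R$ be nonempty polytopes, where $\ell\ge0$. Suppose that
\begin{equation}\label{eq:valid}
\psi_0(r)+\sum_jz_jt_j\ge1\quad\text{whenever}\quad z\in\Z^\ell_+,\ \ (p_j,t_j)\in Q_j,\ \ r+\sum_jz_jp_j\in S.
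\end{equation}
Then there is a triangular pair $(\psi,\pi)$ of length at most $L(n+\ell)$ with $\psi\le\psi_0$ and $\pi(p)\le t$ for all $(p,t)\in\bigcup_jQ_j$. The first $h$ coordinates of its map $r\mapsto f+Ur$ are among $g_1,\dots,g_q$.
\end{prop}

\begin{proof}
\emph{Step 1: a strict system.} The set
\[
C:=\Big\{(r,t,z): z\in\R^\ell_+,\ (r,t)\in\epi(\psi_0)+\sum_jz_jQ_j\Big\}
\]
is the cone generated by $\epi(\psi_0)\times\{0\}$ and the sets $Q_j\times\{e_j\}$, so it is polyhedral. In a homogeneous linear function that is nonnegative on $C$, the coefficient of $t$ is nonnegative. If it is zero, the coefficients of $r$ vanish too, because $\psi_0$ is finite everywhere. The function is then nonnegative for all $z\ge0$, because $C$ projects onto $\R^\ell_+$. Hence
\[
C=\{(r,t,z):z\ge0,\ t\ge a_i\cdot r+c_i\cdot z\ \ \forall i\in I\}
\]
for a finite nonempty set $I$. Put $\sigma_i(r,z):=1-a_i\cdot r-c_i\cdot z$. If all $\sigma_i$ were positive at some $(r,z)\in S\times\Z^\ell_+$, then $(r,t,z)\in C$ for some $t<1$, contrary to~\eqref{eq:valid}.

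\emph{Step 2: the constant function.} Let
\[
\mathcal P:=\pos(\sigma_i:i\in I)+\cone(g_1,\dots,g_q,z_1,\dots,z_\ell).
\]
We claim that $1\in\mathcal P$. Suppose there is a direction along which every $\sigma_i$ increases strictly and no $g_j$ or $z_j$ decreases. The latter conditions define a rational cone, so there is an integer direction of this kind. Following it from a point of $S\times\{0\}$ contradicts Step~1. By Motzkin's theorem, $\mathcal P$ therefore contains a constant function. This constant is positive, since $\sigma_i(0,0)=1$ and $g_j(0)\ge0$. The claim follows.

\emph{Step 3: the polyhedron.} The family $\Sigma$ consisting of $1$, the $\sigma_i$, the $1+g_j$ and the $1+z_j$ satisfies $\pos(\Sigma)\subseteq\mathcal P$. By Step~1, it satisfies the hypothesis of Lemma~\ref{lem:refute} on the translated lattice $(b+\Z^n)\times\Z^\ell$. Let $y_1,\dots,y_N$ be the resulting functions, and put
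\[
x(r,z):=(g_1,\dots,g_q,y_1,\dots,y_N).
\]
Expand each relation~\eqref{eq:step} using $\pos(\Sigma)\subseteq\mathcal P$, and move the multiples of the $g_j$ and $y_j$ to the left. Calling these multipliers $\mu_{kj}$, we obtain identities
\begin{equation}\label{eq:identity}
\delta_k(x(r,z))=\sum_i\alpha_{ki}\sigma_i(r,z)+\sum_j\beta_{kj}z_j,
\qquad\alpha,\beta\ge0,\quad\sum_i\alpha_{ki}>0.
\end{equation}
If a coordinate $x_j$ has $\mu_{kj}=0$ for all $k$, delete it, together with the identity for $k=j$ if there is one. The other identities are unaffected. Repeat this as long as possible. At least one $y_k$ survives, since otherwise the last identity would have a nonpositive left side and a positive right side at $(0,0)$. The remaining $\mu_{kj}$ define a triangular polyhedron $T$ of length at most $L(n+\ell)$, with $h$ equal to the number of surviving $g_j$.

\emph{Step 4: the pair.} Write $x(r,z)=f+Ur+Vz$. All coordinates of $x$ are integral, and the first $h$ are among the $g_j$. So $f+U(S)\subseteq Z$, and the columns of $V$ lie in $W$. Comparing constant terms and linear parts in~\eqref{eq:identity} gives
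\[
\delta_k(f)=\sum_i\alpha_{ki}>0,\qquad
-\lambda_k(Ur+Vz)=\sum_i\alpha_{ki}(a_i\cdot r+c_i\cdot z)-\sum_j\beta_{kj}z_j.
\]
Thus $f\in\intr(T)$, and by~\eqref{eq:psiT},
\[
\psi_{T-f}(Ur+Vz)\le t\qquad\text{for all }(r,t,z)\in C.
\]
Let $(\psi,\pi)$ be the triangular pair given by $T$, $f$ and $U$. Taking $z=0$ gives $\psi\le\psi_0$. Taking $z=e_j$ gives $\pi(p)\le\psi_{T-f}(Up+Ve_j)\le t$ for $(p,t)\in Q_j$.
\end{proof}

\begin{cor}\label{cor:span}
Let $R$ and $P$ be real matrices, and suppose that the columns of $R$ generate $\R^n$ as a cone. Then every cut for $X_S(R,P)$ is dominated by a triangular pair of length at most $L(n+\ell)$.
\end{cor}

\begin{proof}
For a cut $\gamma\cdot s+\eta\cdot y\ge1$, put $\psi_0(r):=\min\{\gamma\cdot s:Rs=r,\ s\ge0\}$. This program is always feasible. It is bounded, since $X_S(R,P)$ is nonempty and a vector $s\ge0$ with $Rs=0$ and $\gamma\cdot s<0$ would contradict validity. By duality, $\psi_0$ is polyhedral. Apply Proposition~\ref{prop:dom} with $Q_j=\{(p_j,\eta_j)\}$.
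\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Add continuous variables $s'\ge0$ with columns $\pm e_1,\dots,\pm e_n$. By Meyer's theorem~\cite{Me}, the convex hull of the mixed-integer points of a rational polyhedron is a polyhedron. So the enlarged set has a polyhedral convex hull $Y$. The nonempty face of $Y$ given by $\sum_i s'_i\le0$ is $\conv(X_S(R,P))\times\{0\}$, and the cut is valid on it. By linear programming duality, there is $M\ge0$ such that $\gamma\cdot s+\eta\cdot y+M\sum_is'_i\ge1$ is valid on $Y$. Apply Corollary~\ref{cor:span} to this inequality.

(ii) Proposition~\ref{prop:dom}, with $\psi_0=\psi_B$ and $\ell=0$, gives $\psi\le\psi_B$. The polyhedron $\{r:\psi(r)\le1\}$ is $S$-free and contains $B$, so it equals $B$. Every facet inequality of $B$ must then occur in its description, so $\psi\ge\psi_B$.

(iii) Choose sequences $(r_i)$ and $(p_i)$ such that the points $(r_i,\psi(r_i))$ and $(p_i,\pi(p_i))$ are dense in the graphs of $\psi$ and $\pi$. Let $r_1,\dots,r_{2n}$ be the vectors $\pm e_j$. For each $t\ge2n$, Corollary~\ref{cor:span} gives a triangular pair $(\psi_t,\pi_t)$ with $\psi_t(r_i)\le\psi(r_i)$ and $\pi_t(p_i)\le\pi(p_i)$ for $i\le t$.

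These functions are subadditive and vanish at $0$. They satisfy $\pi_t(r)\le\psi_t(r)\le c\|r\|_1$ with $c$ independent of $t$, so they are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on bounded sets. The limit is a continuous cut-generating pair. It is at most $(\psi,\pi)$ by density, and so equals $(\psi,\pi)$ by minimality.

Now suppose that $\psi$ is polyhedral, $\pi$ is piecewise linear, and $\pi-l$ is periodic under the lattice $\Gamma$ with basis $v_1,\dots,v_n$, where $l$ is linear. Write $F=\sum_i[-v_i,v_i]$ as a finite union of polytopes on which $\pi$ is affine. Let the $Q_j$ be the graphs of $\pi$ over these polytopes, and let $\psi_0=\psi$. Condition~\eqref{eq:valid} holds because $(\psi,\pi)$ is cut-generating. We obtain a triangular pair $(\psi',\pi')$ with $\psi'\le\psi$, and with $\pi'\le\pi$ on $F$.

Minimality gives $\pi(0)\le0$, since a positive coefficient of a zero column could be lowered to $0$. Hence $\pi'(\pm v_i)\le\pm l(v_i)$, and subadditivity gives $\pi'\le l$ on $\Gamma$. For $r\in F$ and $v\in\Gamma$, we conclude that
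\[
\pi'(r+v)\le\pi(r)+l(v)=\pi(r+v).
\]
So $\pi'\le\pi$ everywhere, and the two pairs are equal by minimality.

(iv) Let $(\psi,\pi)$ be minimal for $b+\Z^n$. By~\cite[Theorem~2.4]{BCDP}, $\pi$ is subadditive and vanishes on $\Z^n$, and $\psi(r)=\lim_{\varepsilon\downarrow0}\pi(\varepsilon r)/\varepsilon$. So $\pi$ is periodic and $\psi$ is sublinear. If $\pi$ is piecewise linear, then $\psi=\pi$ near the origin, so $\psi$ is polyhedral. By (iii) the pair is triangular, with $h\le q=0$. Conversely, a triangular pair with $h=0$ is piecewise linear. It is minimal by Corollary~\ref{cor:minimal}, because $Z=W$.

Finally, if $S=b+(\Z^q_+\times\Z^{n-q})$, then every $g_j$ vanishes at $b$. The pairs from Proposition~\ref{prop:dom} then satisfy $f+Ub\in W$, so they are minimal by Corollary~\ref{cor:minimal}.
\end{proof}

\begin{remark}[Continuous basic variables]\label{rem:cont}
A general rational tableau has
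\[
S=\{r\in b+(\Z^d\times\R^{n-d}):g_j(r)\ge0\ \forall j\},
\]
with $b$ and the $g_j$ rational and $0\in\conv(S)\setminus S$. Theorem~\ref{thm:main}(i) remains true for such $S$ if we only require $f+U(S)\subseteq\R^h_+\times\Z^N$. The resulting pairs are still cut-generating, since this set is invariant under $W$ and misses $\intr(T)$ by Lemma~\ref{lem:shape}.

The proof needs one addition, in Step~3. Eliminate the continuous coordinates from the system $\sigma_i>0$, $g_j\ge0$, $z_j\ge0$ by the Fourier--Motzkin method. This leaves strict inequalities with left sides in $\mathcal P$, and weak inequalities $g\ge0$ in which $g$ is a rational nonnegative combination of the $g_j$ and $z_j$. Scale each such $g$ to be integral. Then apply Lemma~\ref{lem:refute} to the strict left sides, the functions $1+g$, and $1$.
\end{remark}

\section{Application: examples, dimensions and numbers of facets}\label{s:appl}

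\begin{enumerate}
\item \textbf{A triangle without the covering property.} Let $S=\Z^2-(\frac13,\frac13)$ and
\[
\psi_B(r)=\max\{-2r_1-r_2,\ r_1-r_2,\ r_1+2r_2\}.
\]
Take the triangular tetrahedron with $\mu_{21}=\mu_{32}=\frac12$, $\mu_{42}=\mu_{43}=1$ and $\mu_{31}=\mu_{41}=0$. Let $f=(\frac13,-\frac13,-\frac23)$ and $Ur=(r_2,r_1+r_2,r_2)$. The four terms of~\eqref{eq:psiT} become the three terms of $\psi_B$ and the redundant term $-\frac34r_2$. So $\psi_B$ has a minimal lifting $\pi$ for which $\pi(r)$ is the least $t$ with $y_2+y_3\ge r_1+2r_2-t$, where
\[
y_1=\Big\lfloor r_2+\frac{4t}3\Big\rfloor,\quad
y_2=\Big\lfloor r_1+\frac{r_2+t+y_1}2\Big\rfloor,\quad
y_3=\Big\lfloor\frac{r_2-r_1+t+y_2}2\Big\rfloor.
\]
At $r=(\frac13,\frac13)$ this gives $\pi(r)=\frac12$, whereas $\psi_B^*(r)=1$. One additional row halves the coefficient.

\item \textbf{Exponentially many rows are necessary.} A preimage of a triangular polyhedron has at most $N+1$ facets. For a maximal lattice-free crosspolytope, Theorem~\ref{thm:main}(ii) therefore requires $N\ge2^n-1$.

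Other polytopes built from intervals do not avoid exponential growth. Each such polytope in $\R^N$ contains a fundamental lattice parallelepiped whose $N$ open slabs cover its interior. This holds for an interval, and it is preserved by (A) and (C). It is preserved by (L) because the approximating polytopes are eventually uniformly bounded, so that one parallelepiped serves infinitely many of them. Hence the interior of any preimage under a map $r\mapsto f+Ur$ as above is covered by $N$ splits. By~\cite{DDGNS}, some lattice-free sets in $\R^n$ need exponentially many.

\item \textbf{Limits cannot be omitted.} A point of $S_1\times S_2$ lies in the coproduct~\eqref{eq:cop} only if it lies in $B_1\times B_2$. So a polytope built from intervals by (A) and (C) alone contains no three collinear lattice points. The same is true of its bounded preimages under affine maps that send lattice points to lattice points. This excludes the triangle $\conv\{0,2e_1,2e_2\}$.
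\end{enumerate}

In Theorem~\ref{thm:T}(iv), the centers of a coproduct were moved to the boundary. The same device answers Question~6.1 of~\cite{BP}.

\begin{prop}
For every $n\ge1$ and every $2\le k\le2^n$, there is a maximal $\Z^n$-free set with the covering property and exactly $k$ facets.
\end{prop}

\begin{proof}
Let $B=\{x:\beta_i(x)\ge0,\ 1\le i\le k'\}$ be a maximal lattice-free polytope with $k'$ facets and the covering property. For $c\in\intr(B)$, the system
\[
\beta_i(x)-\beta_i(c)\,u\ge0,\qquad\beta_i(x)+\beta_i(c)(1+u)\ge0\qquad(1\le i\le k')
\]
describes a coproduct of $[-1,0]$ and $B$. Now allow $c$ to lie in the relative interior of the facet $\beta_1=0$. Then the two inequalities for $i=1$ coincide.

In either case the set is lattice-free, because $\min\{-u,1+u\}\le0$ for $u\in\Z$. It is bounded: a nonnegative combination of the $\beta_i$ equals $1$, which gives $-2\le u\le1$ and then bounds $x$. Let $s_i$ be a lattice point in the relative interior of the $i$th facet of $B$. Each of the points $(0,s_i)$ and $(-1,s_i)$ satisfies the system with exactly one of its distinct inequalities tight, and every inequality is tight at one of them. So the set is maximal lattice-free, with $2k'$ or $2k'-1$ facets respectively. It has the covering property by (C) and (L).

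Starting from the interval, we obtain a polytope with $k$ facets in dimension $\lceil\log_2k\rceil\le n$. A cylinder over it is the required set in $\R^n$.
\end{proof}

\end{document}
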